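\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}

\title{Vertex splitting and the convergence rate of the diagonal-valued Cauchy transform for permutation invariant random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ and $B$ be independent Hermitian random matrices of size $N$, one of them permutation invariant. We give a short proof of Imbert's estimates comparing the diagonal of the resolvent of $A+B$ with its counterpart for the free sum over the diagonal. For a fixed non-real spectral parameter outside an explicit disc and for large $N$, we obtain the general estimate from the assumption on Frobenius norms alone, without the assumption on injective traces. For sparse bounded matrices, at diagonal arguments whose imaginary part exceeds $\|A\|+\|B\|$, we obtain the polynomial rate with its exponent capped at $1$, and we show that the cap is necessary. Both proofs rest on an exact identity for splitting one vertex of a test graph.
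\end{abstract}

\tableofcontents

\section{Introduction}

For two large independent random matrices, unitary invariance leads to freeness \cite{Voi}, and the speed at which the spectrum of their sum approaches the free convolution is well understood under regularity assumptions \cite{Kar,BES}. Permutation invariance leads to other limits. Male described them by traffic independence \cite{Male}. Au, C\'ebron, Dahlqvist, Gabriel and Male then proved that independent permutation invariant matrices of bounded norm are asymptotically free over the diagonal \cite{ACDGM}.

Imbert \cite{Imb} gave a quantitative form of this statement. Write $a+b$ for the free sum of $A$ and $B$ over the diagonal, and $G_X(z)$ for the diagonal of $(z-X)^{-1}$. The main estimate of \cite{Imb} has the form
\[
\E\frac1N\|G_{A+B}(z)-G_{a+b}(z)\|_F^2\le \frac4{|z|^2}\Big(\frac r{|z|}\Big)^{2cM},\qquad |z|>r,
\]
where $M\to\infty$ and $M\le\log N/\log\log N$. It is stated under two assumptions. One bounds the Frobenius norms of $A^M$ and $B^M$ and governs the radius $r$. The other bounds the injective traces of all test graphs of size $O(M)$ and determines an admissible $c<1/6$. A second theorem gives a rate $N^{-\gamma}$ for sparse matrices of bounded norm.

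We prove both results by a shorter argument. Theorem \ref{thmA} gives the displayed estimate for every $c<1/5$, for fixed $z$ in the upper half-plane and large $N$, under the Frobenius assumption only. Theorem \ref{thmB} gives the rate $N^{-\min(\gamma,1)}$ in the sparse bounded case, for every $N$. The two qualifications cannot be removed: the first estimate does not hold uniformly in $z$, and the second is false as printed in \cite{Imb} when $\gamma>1$ (Appendix \ref{app}).

The simplification is in the comparison of moments. In \cite{Imb} this goes through the graph of colored components. It requires a case analysis of that graph under gluing, an expansion over amalgamations, asymptotics of injective traces and, in the sparse case, a separate recursion on alternating paths. We replace these steps by one operation. The moments of $A+B$ and $a+b$ differ only through walks that contain a cycle using both matrices. We cut such a cycle open at one vertex. This multiplies the expected contribution by exactly $N-v$, where $v$ is the number of vertices, and leaves a graph whose contribution is easily bounded.

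Several ingredients are borrowed. The model for $a+b$, the truncation of the resolvent series and the use of local tree structure in the sparse case come from \cite{Imb}. Injective traces are Male's, and our splitting identity can also be read off from his factorization of their expectations \cite{Male}. We prove it by a switching, in the spirit of \cite{MWW}. Sorting closed walks by shape and comparing with a covering tree is classical \cite{BS}; see \cite{AR} for a recent use with permutation-conjugated graphs. The idea of bounding the error terms by operator norms appears, for moments of fixed order, in \cite{ACDGM}, where it relies on the Mingo--Speicher inequality \cite{MS} (see also \cite[Section 7.4]{BCC}). We need only a bound for graphs drawn by a single trail, which we prove directly with random signs and the color-coding of Alon, Yuster and Zwick \cite{AYZ}. No result of these papers is used in the proofs of the two theorems.

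\paragraph{Organization of the paper}
Section \ref{sec:statement} states the theorems. Section \ref{sec:free} describes the free sum and identifies the walks responsible for the error. Section \ref{sec:traffic} contains the splitting identity and the bound along a trail. The theorems are proved in Section \ref{sec:proofs}.

\section{Statement of the main theorems}\label{sec:statement}

\subsection{Diagonal-valued Cauchy transforms}

Let $[N]=\{1,\dots,N\}$, let $\D_N$ be the algebra of complex diagonal matrices of size $N$, and let $\Delta$ map a matrix to its diagonal part. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For Hermitian $X$ and $D\in\D_N$ with $\min_i\Im D_{ii}>0$, put
\[
G_X(D)=\Delta\big((D-X)^{-1}\big),\qquad G_X(z)=G_X(zI).
\]
Section \ref{sec:free} associates with $A$ and $B$ two operators $a$ and $b$ that are free over $\D_N$, and defines $\Delta$ on the algebra they generate with $\D_N$. The same formula then defines $G_{a+b}(D)\in\D_N$.

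A random matrix $A$ is \emph{permutation invariant} if $A^\sigma=(A_{\sigma(i)\sigma(j)})_{i,j}$ has the law of $A$ for every permutation $\sigma$ of $[N]$.

\begin{assumption}\label{frob}
Let $M\ge1$ and $C>0$. A Hermitian random matrix $X$ satisfies this assumption at speed $M$ with constant $C$ if $\E\frac1N\tr|X|^{2M}\le C^M$.
\end{assumption}

This is \cite[Assumption 4.6]{Imb}, since $\tr|X|^{2M}=\|X^M\|_F^2$ for integer $M$.

\subsection{Main theorems and outline of the proof}

\begin{theorem}\label{thmA}
Let $A$ and $B$ be independent Hermitian random matrices, one of them permutation invariant, that satisfy Assumption \ref{frob} at speed $M$ with constant $C$. Put $r=2\sqrt C$, and let $\Im z>0$ and $|z|>r$.
\begin{enumerate}
\item For every integer $1\le n\le M$ with $2n<N$,
\begin{equation}\label{eqA1}
\Big(\E\frac1N\|G_{A+B}(z)-G_{a+b}(z)\|_F^2\Big)^{1/2}
\le\frac1{\Im z}\Big(2\Big(\frac r{|z|}\Big)^n+n\kappa_n\Big),
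\end{equation}
where $\kappa_n=(2n+1)^{2n+1}N^{(n/M-1)/2}$.
\item Suppose that $C$ and $z$ are fixed and that $M=M(N)\to\infty$ with $M\le\log N/\log\log N$. Let $0\le c<1/5$. For all sufficiently large $N$,
\begin{equation}\label{eqA2}
\E\frac1N\|G_{A+B}(z)-G_{a+b}(z)\|_F^2\le\frac4{|z|^2}\Big(\frac r{|z|}\Big)^{2cM}.
\end{equation}
The threshold on $N$ is uniform for $z$ in compact subsets of $\{\Im z>0,\ |z|>r\}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thmB}
Let $A$ and $B$ be independent Hermitian random matrices, one of them permutation invariant. Let $C\ge1$ and $D\in\D_N$ be deterministic, and assume that almost surely
\begin{enumerate}
\item $\|A\|,\|B\|\le C$ and $\|A\|+\|B\|<\min_i\Im D_{ii}$;
\item $\sum_{j}(\one_{A_{ij}\ne0}+\one_{B_{ij}\ne0})\le C$ for every $i\in[N]$.
\end{enumerate}
Put $d=\min_i|D_{ii}|$ and $\gamma=\dfrac{2\log(d/(2C))}{1+2\log C}$. Then, for every $N$,
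\begin{equation}\label{eqB}
\E\frac1N\|G_{A+B}(D)-G_{a+b}(D)\|_F^2\le\frac4{d^2}\,N^{-\min(\gamma,1)}.
\end{equation}
\end{theorem}

\begin{remark}
Theorem 2.6 of \cite{Imb} is \eqref{eqA2} with $r$ replaced by $r_0=\max(r,\sqrt2\,c)$ and with $c\le1/(h_1+h_2+6)$, where $h_1,h_2>0$ come from the assumption on injective traces. We read it for fixed $z$ and large $N$, as its proof does. It is then contained in Theorem \ref{thmA}, since $r_0\ge r$ and $c<1/6$. Theorem 2.7 of \cite{Imb} is \eqref{eqB} with right-hand side $6d^{-2}N^{-\gamma}$. It follows from Theorem \ref{thmB} when $\gamma\le1$, and Appendix \ref{app} gives a counterexample with $\gamma>1$. The condition $C\ge1$ only excludes $A=B=0$. Independence is implicit in both statements of \cite{Imb} and is used in their proofs.
\end{remark}

Both theorems are proved by expanding the resolvents in walks. By Lemma \ref{lem:cycle}, only walks containing a two-colored cycle contribute to the difference, and Lemma \ref{lem:split} gains a factor of order $1/N$ by cutting that cycle. For Theorem \ref{thmA} the cut graph has an Euler trail, and for Theorem \ref{thmB} it is a tree.

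From now on $A$ and $B$ are independent and Hermitian and, by symmetry, $A$ is permutation invariant. We set $X^a=A$, $X^b=B$ and $s=\|A\|+\|B\|$.

\section{The amalgamated free sum and its moments}\label{sec:free}

Take the $N$-regular tree, color its nodes alternately $a$ and $b$, and label its edges by $[N]$ so that every label occurs once at each node. We call the edges \emph{sites}. The $N$ sites at a node of color $a$ form an \emph{$a$-block}, and likewise for $b$. Every site lies in one block of each color, and the labels identify each block with $[N]$.

On the space $\ell^2$ of the sites, let $a$ act as $A$ on each $a$-block, let $b$ act as $B$ on each $b$-block, and let $D\in\D_N$ multiply the sites of label $x$ by $D_{xx}$. Thus $a$ and $b$ are self-adjoint, $\|a\|=\|A\|$ and $\|b\|=\|B\|$. These are the operators of \cite[Section 3]{Imb}. The vertex called $(j_1,\dots,j_n,\star)$ there is the site reached from a root site by moving to the labels $j_1,\dots,j_n$ inside blocks of alternating colors, the last of which is $\star$.

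The tree has the following symmetry, obtained by extending a map outwards from one site.
\begin{itemize}
\item[(S)] If $\sigma$ is a permutation of $[N]$ and the sites $p,q$ have labels $x,\sigma(x)$, then some color-preserving automorphism sends $p$ to $q$ and acts on all labels by $\sigma$.
\end{itemize}
Let $T$ belong to the $C^*$-algebra generated by $a$, $b$ and $\D_N$. By (S) with $\sigma=\mathrm{id}$, the number $\langle T\delta_p,\delta_p\rangle$ depends only on the label $x$ of $p$. We denote it by $T_{xx}$ and put $\Delta(T)=\operatorname{diag}(T_{xx})$. An alternating product of centered polynomials in $a$ and in $b$ moves a site along non-backtracking paths of the tree, so it is centered. This says that $a$ and $b$ are free over $\D_N$.

A \emph{walk} of length $n$ consists of indices $i_0,\dots,i_n\in[N]$ and colors $\omega_1,\dots,\omega_n\in\{a,b\}$. Its \emph{weight} is $\prod_kX^{\omega_k}(i_{k-1},i_k)$. Its \emph{lift} starts at any site $p_0$ of label $i_0$, and $p_k$ is the site of label $i_k$ in the $\omega_k$-block of $p_{k-1}$. We call the walk \emph{essential} if it is closed but its lift is not, that is, if $i_n=i_0$ and $p_n\ne p_0$. By (S), this property does not depend on $p_0$ and is preserved by permutations of $[N]$.

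The entry $((A+B)^n)_{xx}$ is the total weight of the closed walks of length $n$ from $x$, and $((a+b)^n)_{xx}$ is the total weight of those whose lift is closed. Their difference is the real number
\begin{equation}\label{eq:eps}
\varepsilon_n(x):=((A+B)^n)_{xx}-((a+b)^n)_{xx}
=\sum_{\substack{\text{essential walks of}\\ \text{length $n$ from $x$}}}\text{weight}.
\end{equation}

The \emph{graph} of a walk has the visited indices as vertices, and one edge $i_{k-1}\to i_k$ of color $\omega_k$ for each step. In any graph, degrees, connectedness and cycles are understood without regard to orientation. Cycles are simple; a loop and a pair of parallel edges count as cycles. A cycle is \emph{mixed} if it has edges of both colors.

\begin{lemma}\label{lem:cycle}
The graph of an essential walk contains a mixed cycle.
\end{lemma}

\begin{proof}
We use induction on the length, noting that no walk of length $0$ is essential. Choose $k<l$ with $i_k=i_l$ and $l-k$ minimal. The steps $k+1,\dots,l$ form a cycle. If it is not mixed, the lift stays in one block during these steps, so $p_k=p_l$. Deleting them leaves a shorter essential walk, whose graph is a subgraph of the original one.
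\end{proof}

\section{Traffic notions and two lemmas}\label{sec:traffic}

A \emph{test graph} is a finite directed multigraph $g=(V,E)$ with a color $\omega(e)\in\{a,b\}$ on each edge. The weight of a map $\phi:V\to[N]$ and the \emph{injective trace} of $g$ are
\[
w_g(\phi;A,B)=\prod_{e:\,u\to t}X^{\omega(e)}(\phi(u),\phi(t)),\qquad
\tr^0g(A,B)=\sum_{\phi\text{ injective}}w_g(\phi;A,B).
\]

\subsection{Splitting a vertex}

For $u\in V$, let $g^u$ be the test graph obtained by adding a vertex $u'$ and moving to $u'$ all the ends of $a$-edges that were at $u$. The $b$-edges are unchanged.

\begin{lemma}\label{lem:split}
If $g$ has $v\le N$ vertices and $\E s^{|E|}<\infty$, then
\[
\E\tr^0g^u(A,B)=(N-v)\,\E\tr^0g(A,B).
\]
\end{lemma}

\begin{proof}
An injection $\phi:V\to[N]$ has $N-v$ injective extensions $\phi'$ to $V\cup\{u'\}$. Fix one, and let $\tau$ be the transposition of $\phi(u)$ and $\phi'(u')$. Since $\tau$ fixes the other values of $\phi$,
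\[
w_{g^u}(\phi';A,B)=w_g(\phi;A^\tau,B).
\]
The pair $(A^\tau,B)$ has the law of $(A,B)$. Take expectations and sum over $\phi$ and $\phi'$.
\end{proof}

\subsection{Summing along a trail}

\begin{lemma}\label{lem:trail}
Let $g$ be a connected test graph with $v$ vertices, at most two of which have odd degree. If $g$ has $m_a$ edges of color $a$ and $m_b$ edges of color $b$, then
\[
|\tr^0g(A,B)|\le v^vN\,\|A\|^{m_a}\|B\|^{m_b}.
\]
\end{lemma}

\begin{proof}
By Euler's theorem, there is a trail $u_0,\dots,u_m$ that uses each edge exactly once and visits every vertex. Let $X_k$ be the matrix attached to its $k$-th edge, transposed if that edge is traversed backwards. Then
\begin{equation}\label{eq:trail}
\tr^0g(A,B)=\sum_{i_0,\dots,i_m\in[N]}I(i)\prod_{k=1}^mX_k(i_{k-1},i_k),
\end{equation}
where $I(i)$ is the indicator that $i_k=i_l\Leftrightarrow u_k=u_l$ for all $k,l$.

Let $k^*$ be the first time at which the trail visits $u_k$. For $j\in[N]$ and $0\le k\le m$, take uniform signs $\xi_k(j)\in\{\pm1\}$ and uniform vertices $\chi(j)\in V$, all independent, and write $\E'$ for the average over them. Then
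\[
I(i)=v^v\,\E'\prod_{k=0}^m\xi_k(i_k)\,\xi_k(i_{k^*})\,\one_{\chi(i_k)=u_k}.
\]
Indeed, the signs average to $1$ if $i_k=i_{k^*}$ for all $k$, and to $0$ otherwise. In the first case $i_k=\phi(u_k)$ for some map $\phi:V\to[N]$. The event $\chi\circ\phi=\mathrm{id}$ has probability $v^{-v}$ if $\phi$ is injective, and is impossible otherwise.

For fixed $\xi$ and $\chi$, the product under $\E'$ can be regrouped as $\prod_kf_k(i_k)$ with $|f_k|\le1$. Put $F_k=\operatorname{diag}(f_k)$ and let $\one\in\C^N$ be the vector of ones. Then \eqref{eq:trail} becomes
\[
\tr^0g(A,B)=v^v\,\E'\big[\one^{\mathsf T}F_0X_1F_1\cdots X_mF_m\one\big].
\]
The bound follows because $\|F_k\|\le1$ and $\one$ has length $\sqrt N$.
\end{proof}

\section{Proof of the main theorems}\label{sec:proofs}

\subsection{Comparison of moments}

\begin{proposition}\label{prop}
Let $n\ge1$, $2n<N$ and $\E s^{2n}<\infty$. Then
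\[
\E\sum_x\varepsilon_n(x)^2\qquad\text{and}\qquad\Big|\E\sum_x\varepsilon_{2n}(x)\Big|
\]
are both at most $(2n+1)^{4n+2}\,\E s^{2n}$.
\end{proposition}

\begin{proof}
By \eqref{eq:eps}, each of the two sums is the total weight of a deterministic set of closed walks of length $2n$. For the first, these are the walks with $i_n=i_0$ whose two halves are essential. For the second, they are the essential walks. Both sets are stable under permutations of $[N]$, so they are unions of orbits. An orbit is determined by the color sequence and by the partition of $\{1,\dots,2n\}$ recording which indices coincide. Hence there are at most $(2n)^{2n}$ orbits for each color sequence. The total weight of an orbit is $\tr^0g(A,B)$, where $g$ is the graph of any of its walks.

Such a graph $g$ is connected, has $v\le2n$ vertices, all of even degree, and contains a mixed cycle by Lemma \ref{lem:cycle}. Let $u$ be a vertex at which this cycle changes color. In $g^u$ the cycle becomes a path from $u$ to $u'$, so $g^u$ is still connected. Only $u$ and $u'$ can have odd degree. Lemmas \ref{lem:split} and \ref{lem:trail} therefore give
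\[
|\E\tr^0g(A,B)|=\frac{|\E\tr^0g^u(A,B)|}{N-v}
\le\frac{N(v+1)^{v+1}}{N-v}\,\E\big[\|A\|^{m_a}\|B\|^{m_b}\big].
\]
As $v<N$, we have $N/(N-v)\le v+1$, so the prefactor is at most $(2n+1)^{2n+2}$. It remains to sum over the orbits, using that $\|A\|^{m_a}\|B\|^{m_b}$ sums to $s^{2n}$ over the color sequences.
\end{proof}

\subsection{Proof of Theorem \ref{thmA}}

For $p\ge1$, the quantities $(\E\frac1N\tr|X|^p)^{1/p}$ and $(\E\|X\|^p)^{1/p}$ are norms in $X$ and are nondecreasing in $p$. Moreover $\|X\|^{2M}\le\tr|X|^{2M}$. Assumption \ref{frob} thus gives, for integers $1\le k\le M$,
\begin{equation}\label{eq:mom}
\E\frac1N\tr(A+B)^{2k}\le r^{2k},\qquad \E s^{2k}\le r^{2k}N^{k/M}.
\end{equation}
Since $\kappa_k$ increases with $k$, Proposition \ref{prop} and \eqref{eq:mom} yield
\begin{equation}\label{eq:mom2}
\E\frac1N\sum_x\varepsilon_k(x)^2\le r^{2k}\kappa_n^2\quad(1\le k\le n),\qquad
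\E\frac1N\sum_x((a+b)^{2n})_{xx}\le r^{2n}(1+\kappa_n^2).
\end{equation}

For $H=A+B$ or $H=a+b$, expand
\[
G_H(z)_{xx}=\sum_{k=0}^{n-1}\frac{(H^k)_{xx}}{z^{k+1}}+\frac{((z-H)^{-1}H^n)_{xx}}{z^n}.
\]
By the Cauchy--Schwarz inequality and $\|(z-H)^{-1}\|\le1/\Im z$, the last numerator has modulus at most $((H^{2n})_{xx})^{1/2}/\Im z$. Subtract the two expansions, note that $\varepsilon_0=0$, and apply the triangle inequality for the norm $(\E\frac1N\sum_x|\cdot|^2)^{1/2}$. By \eqref{eq:mom} and \eqref{eq:mom2}, the left-hand side of \eqref{eqA1} is at most
\[
\sum_{k=1}^{n-1}\frac{r^k\kappa_n}{|z|^{k+1}}+\frac{2+\kappa_n}{\Im z}\Big(\frac r{|z|}\Big)^n
\le\frac1{\Im z}\Big(2\Big(\frac r{|z|}\Big)^n+n\kappa_n\Big).
\]
This proves the first part.

For the second, fix $c<c'<1/5$ and take $n=\lfloor c'M\rfloor$. For large $N$ we have $3\le2n+1\le\log N$ and $(\log N)^M\le N$, so
\[
n\kappa_n\le(\log N)^{2n+2}N^{(c'-1)/2}\le(\log N)^2N^{-(1-5c')/2}.
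\]
On the other hand $(r/|z|)^{cM}=N^{-o(1)}$, and $n-cM\to\infty$. Both terms on the right of \eqref{eqA1} are therefore $o((r/|z|)^{cM})$, uniformly on compact subsets of $\{\Im z>0,\ |z|>r\}$. This gives \eqref{eqA2}.\qed

\subsection{Proof of Theorem \ref{thmB}}

Let $\bar A=(\one_{A_{ij}\ne0})$ and $\bar B=(\one_{B_{ij}\ne0})$. These matrices are independent and symmetric, $\bar A$ is permutation invariant, and the row sums of $\bar A+\bar B$ are at most $C$. They define an undirected graph on $[N]$ with edges of two colors. A \emph{lasso at $x$} in this graph is a mixed cycle together with a path, possibly of length $0$, that starts at $x$ and meets the cycle exactly at its last vertex. Let $L(x)\in\{2,3,\dots,\infty\}$ be the least number of edges of a lasso at $x$. By Lemma \ref{lem:cycle}, an essential walk from $x$ of nonzero weight contains a lasso at $x$, so its length is at least $L(x)$.

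\paragraph{A pointwise bound}
For $H=A+B$ or $H=a+b$ and $m\ge1$,
\[
(D-H)^{-1}=\sum_{k=0}^{m-1}(D^{-1}H)^kD^{-1}+(D^{-1}H)^{m-1}D^{-1}\,H(D-H)^{-1}.
\]
We have $\|H(D-H)^{-1}\|\le s/\min_i\Im D_{ii}\le1$, so the last term has norm at most $(2C/d)^{m-1}/d$. The $(x,x)$ entry of the $k$-th term of the sum expands over walks as in Section \ref{sec:free}, with each weight multiplied by $\prod_{l=0}^kD_{i_li_l}^{-1}$. For $k<L(x)$ it is therefore the same for both choices of $H$. Hence, for every integer $1\le m\le L(x)$,
\begin{equation}\label{eq:point}
|G_{A+B}(D)_{xx}-G_{a+b}(D)_{xx}|^2\le\frac4{d^2}\Big(\frac{2C}d\Big)^{2(m-1)}
=\frac4{d^2}\,\lambda^{\gamma(1-m)},\qquad\lambda:=\ee C^2.
\end{equation}
If $\gamma\le0$, the choice $m=1$ proves the theorem. If $\gamma>0$ and $C<2$, no vertex meets both colors, so $L(x)=\infty$ and the difference vanishes. We may thus assume that $\gamma>0$ and $C\ge2$.

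\paragraph{Counting lassos}
Let $2\le m\le N$. Once its cycle is oriented, a lasso with $m$ edges is an injective image of a coloring $g$ of the graph
\[
0\to1\to\dots\to m-1\to j
\]
for some $j$. A mixed cycle changes color at least twice, so it does so at a vertex $u$ with $j<u\le m-1$. There are $\binom m2$ pairs $(j,u)$. Fix one, and consider the colorings $g$ that change color at $u$. The graphs $g^u$ are colorings of a single tree $T$ with $m$ edges, obtained by separating the two edges at $u$. By Lemma \ref{lem:split},
\[
(N-m+1)\,\E\tr^0g(\bar A,\bar B)=\E\big[\tr^0g^u(\bar A,\bar B)+\tr^0g(\bar A,\bar B)\big].
\]
The bracket is at most the total weight of all maps from the vertices of $g^u$ to $[N]$, since weights are nonnegative and its second term accounts for maps with $\phi(u')=\phi(u)$. Summed over the colorings, this total is at most
\[
\sum_{\phi}\ \prod_{\{t,t'\}\text{ edge of }T}(\bar A+\bar B)(\phi(t),\phi(t'))\le NC^m,
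\]
as one sees by summing over one leaf at a time. Each lasso has been counted at least twice, once for each orientation of its cycle, and $N/(N-m+1)\le m$. Therefore
\[
\E\,\#\{x:L(x)=m\}\le\frac m2\binom m2C^m.
\]
This also holds for $m>N$, since a lasso with $m$ edges has $m$ vertices.

\paragraph{Conclusion}
Put $y=C/\lambda=1/(\ee C)<1/5$, so that $\lambda y^2=1/\ee$. With the convention $\lambda^{-\infty}=0$,
\[
\E\sum_x\lambda^{1-L(x)}\le\frac\lambda2\sum_{m\ge2}m\binom m2y^m
=\frac{2+y}{2\ee(1-y)^4}\le\frac{11}{10\,\ee}\Big(\frac54\Big)^4<1.
\]
Let $\beta=\min(\gamma,1)$. Take $m=L(x)$ in \eqref{eq:point}, or let $m\to\infty$ if $L(x)=\infty$. Jensen's inequality gives
\[
\E\frac1N\|G_{A+B}(D)-G_{a+b}(D)\|_F^2
\le\frac4{d^2}\,\E\frac1N\sum_x\big(\lambda^{1-L(x)}\big)^\beta\le\frac4{d^2}N^{-\beta},
\]
which is \eqref{eqB}.\qed

\appendix

\section{The restrictions on \texorpdfstring{$z$ and $\gamma$}{z and gamma}}\label{app}

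Let $N$ be even, and let $A$ and $B$ be the adjacency matrices of two independent uniform perfect matchings of $[N]$. Then $a+b$ is the adjacency operator of a disjoint union of copies of $\mathbb Z$, so $G_{a+b}(z)_{xx}=1/\sqrt{z^2-4}$, with $\sqrt{z^2-4}\sim z$ at infinity. With probability $1/(N-1)$ the index $x$ has the same partner in both matchings, and then $G_{A+B}(z)_{xx}=z/(z^2-4)$. Hence
\begin{equation}\label{eq:lower}
\E\frac1N\|G_{A+B}(z)-G_{a+b}(z)\|_F^2\ge\frac{|f(z)|^2}{N-1},\qquad
f(z)=\frac{z-\sqrt{z^2-4}}{z^2-4}.
\end{equation}
The function $f$ has no zero in the upper half-plane, is equivalent to $2z^{-3}$ at infinity, and tends to infinity as $z\to2$. This has three consequences.

\begin{enumerate}
\item The hypotheses of Theorem \ref{thmB} hold with $C=2$ and $D=\mathrm{i}dI$ for any $d>2$. If $d>8\sqrt\ee$, then $\gamma>1$, and \eqref{eq:lower} rules out a bound of order $N^{-\gamma}$. The order $N^{-1}$ in \eqref{eqB} is attained.

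\item Assumption \ref{frob} holds at any speed with $C=1$. For any fixed $N$ with $cM>2$, the lower bound \eqref{eq:lower} contradicts \eqref{eqA2} as $|z|\to\infty$.

\item Replace $A$ and $B$ by $2\theta A$ and $2\theta'B$, where $\theta$ and $\theta'$ are Bernoulli variables of parameter $4^{-M}$, independent of each other and of the matchings. Assumption \ref{frob} still holds with $C=1$, so $r=2$. The mean square error is at least $16^{-M}|f(z/2)|^2/(4(N-1))$. For any fixed $N$, this contradicts \eqref{eqA2} as $z\to4$.
\end{enumerate}

So the threshold on $N$ in \eqref{eqA2} cannot be uniform in $z$, either at infinity or near the real axis. These matrices are sparse with bounded entries, and hence also satisfy the assumption on injective traces \cite[Section 4.2]{Imb}. The same restrictions therefore apply to the statements of \cite{Imb}.

\end{document}
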